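\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Fin}{\operatorname{Fin}}

\begin{document}

\title[Local convergence in noncommutative probability spaces]{Doob and L\'evy local convergence theorems in noncommutative probability spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove Doob's local convergence theorem in an arbitrary tracial noncommutative probability space. If $(s_n)$ is a submartingale whose increments have a common integrable upper bound, and $e$ is any projection such that
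$$\sup_n\|e\,(s_n^+)^p\,e\|<\infty\quad\text{for some }p>1,$$
then $(es_ne)$ converges bilaterally almost uniformly. This is false for $p=1$, even for martingales with bounded increments. We also show that a self-adjoint square integrable martingale converges in the same sense on the projection where its total conditional variance $\sigma^2$ is finite. It converges almost uniformly if $\log(1+\sigma^2)$ is integrable, and no function of smaller order can replace the logarithm. In addition, we obtain L\'evy's conditional Borel--Cantelli lemma as an equality of projections, and a converse Kolmogorov inequality for submartingales with bounded increments.
\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Kolmogorov's two maximal inequalities show that a series of independent, centered, uniformly bounded random variables converges exactly when the series of their variances does. For dependent summands the question is decided separately at each sample point. Let $S_n=X_1+\cdots+X_n$ be adapted to a filtration $(\mathcal F_n)$. Doob proved that if $(S_n)$ is a submartingale and $\sup_nX_n^+$ is integrable, then almost surely
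\begin{equation}\label{cl1}
\Big\{\sup_nS_n<\infty\Big\}\subseteq\{S_n\text{ converges}\}.
\end{equation}
For a square integrable martingale one has
\begin{equation}\label{cl2}
\Big\{\sum_n\mathbb E(X_n^2\mid\mathcal F_{n-1})<\infty\Big\}\subseteq\{S_n\text{ converges}\},
\end{equation}
with equality if the increments are uniformly bounded. L\'evy's conditional Borel--Cantelli lemma states that if $0\le X_n\le1$, then
\begin{equation}\label{cl3}
\Big\{\sum_nX_n<\infty\Big\}=\Big\{\sum_n\mathbb E(X_n\mid\mathcal F_{n-1})<\infty\Big\}.
\end{equation}
See \cite{LEV}, \cite[Chapter VII]{D} and \cite{NEV}. These theorems are local: they require no uniform bound on any moment of $S_n$.

In the noncommutative setting, series of independent operators were studied by Batty \cite{BAT}. Talebi, Moslehian and Sadeghi \cite{TMS} proved H\'ajek--R\'enyi and two-sided Kolmogorov type inequalities for successively independent variables, and related the convergence of a series to that of its variances. There the variances are scalars. For martingales, pointwise convergence goes back to Cuculescu \cite{C}, and the $L_p$ maximal inequality is due to Junge \cite{J}. Hong, Junge and Parcet \cite{HJP} obtained almost uniform convergence in the column Hardy spaces $\mathcal H_p^c$, $1\le p\le2$, while Hong and Ricard \cite{HOR} showed that it can fail in $L_p$ for $1\le p<2$. The martingale convergence theorems in these papers all assume a global norm bound. To our knowledge, \eqref{cl1}--\eqref{cl3} have had no noncommutative counterparts. To describe ours we need some notation.

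Throughout, $\M$ is a von Neumann algebra with a normal faithful tracial state $\tau$. Unbounded operators are taken in the $*$-algebra of measurable operators \cite{FK, N}, $\|\cdot\|$ is the operator norm, $\one_B(x)$ is a spectral projection of $x$, and $e^\perp=1-e$. We fix an increasing sequence $(\M_n)_{n\ge0}$ of unital von Neumann subalgebras, with trace preserving conditional expectations $\E_n$. A sequence $(y_n)$ is \emph{adapted} if $y_n$ is affiliated with $\M_n$, and \emph{predictable} if $y_n$ is affiliated with $\M_{n-1}$ for $n\ge1$. Given adapted self-adjoint $x_n\in L_1(\M)$, we put
$$s_0=0,\qquad s_n=x_1+\cdots+x_n .$$
Then $(s_n)$ is a \emph{submartingale} if $\E_{n-1}(x_n)\ge0$ for all $n$, and a \emph{martingale} if $\E_{n-1}(x_n)=0$ for all $n$. If every $x_n$ is in $L_2(\M)$, the conditional variance of the martingale is
$$\sigma_n^2=\sum_{k=1}^n\E_{k-1}(x_k^2).$$

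We say that a sequence $(z_n)$ \emph{converges on} a projection $e$ if for every $\epsilon>0$ there is a projection $e'\le e$ with $\tau(e-e')\le\epsilon$ such that the operators $e'z_ne'$ are bounded and converge in norm. This property passes to sums of two sequences and to subprojections, by taking meets. We say that $(z_n)$ converges \emph{almost uniformly} if $(z_ne)$ converges in norm for projections $e$ of trace arbitrarily close to $1$. By completeness \cite[Section 2]{CLS}, the latter is the usual notion, and convergence on $e$ is the bilateral almost uniform convergence of $(ez_ne)$.

For positive operators $y_n$, the role of the event $\{\sup_ny_n<\infty\}$ is played by the projection
$$\Fin(y_n)=\bigvee\Big\{e\in\M\text{ a projection}:\ \sup_n\|ey_ne\|<\infty\Big\}.$$

\begin{lemma}\label{fin}
Let $(y_n)$ be positive operators and $f=\Fin(y_n)$.
\begin{itemize}
\item[(i)] For every $\epsilon>0$ there is a projection $e\le f$ with $\tau(f-e)\le\epsilon$ and $\sup_n\|ey_ne\|<\infty$.
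\item[(ii)] Let $(y_n)$ be increasing and let $e$ be a projection with $\tau(ey_ne)\le C$ for all $n$. For every $L>0$ there is a projection $e'\le e$ with $\tau(e-e')\le C/L$ and $e'y_ne'\le L$ for all $n$. In particular, $e\le f$.
\item[(iii)] Let $(y_n)$ be increasing, $y_n\ge1$, and let $v$ be the strong limit of $y_n^{-1}$. For $0<\delta\le 1$, the projection $e=\one_{[\delta,1]}(v)$ satisfies $ey_ne\le1/\delta$ for all $n$. In particular, $vf^\perp=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $\|eye\|=\|y^{1/2}ey^{1/2}\|$.

(i) If $e_1,\ldots,e_m$ belong to the family defining $f$, then so does the projection $\one_{[\delta,\infty)}(\sum_ie_i)\le\delta^{-1}\sum_ie_i$. It increases to $\bigvee_ie_i$ as $\delta\downarrow0$. Now use the normality of $\tau$.

(ii) The sequence $ey_ne$ increases to some $y\in L_1(\M)$ with $\tau(y)\le C$. Take $e'=e-\one_{(L,\infty)}(y)$.

(iii) We have $\delta e\le v\le y_n^{-1}$, so $y_n^{1/2}ey_n^{1/2}\le1/\delta$.
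\end{proof}

Our main result, Theorem \ref{doob}, is the noncommutative form of \eqref{cl1}: a submartingale whose increments have a common integrable upper bound converges on $\Fin((s_n^+)^p)$ for every $p>1$. Theorems \ref{kol} and \ref{levy} are the forms of \eqref{cl2} and \eqref{cl3}, and Theorem \ref{conv} is a converse Kolmogorov inequality for bounded increments. Theorem \ref{sharp} shows where the analogy with the classical theory ends. The exponent $p=1$ is not allowed, the bilateral conclusions cannot be made one-sided, and an almost uniformly convergent martingale with bounded increments may have $\Fin(\sigma_n^2)=0$.

The classical proofs stop the process when it crosses a level, and use that this changes nothing on the event under consideration. For operators this step is missing. Cuculescu's stopping projections need not dominate a given projection on which the process is bounded, and their trace is usually estimated by a global norm, which is not available here. We use increasing operator weights instead. The weights allow us to write $es_ne=G^*T_nG$, where $G$ is a fixed bounded column and $(T_n)$ is an adapted process in $\M\,\bar\otimes\,B(\ell_2)$ which does obey global estimates. This is a two-sided version of the one-sided factorizations through algebraic atoms in \cite{HJP} and \cite[Theorem 3.10]{CRX}. For Doob's theorem the weights come from a running maximum of operators (Lemma \ref{max}), whose construction costs an arbitrarily small power.

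\section{Noncommutative Kolmogorov type inequalities with operator weights}

In this section we prove a weighted maximal inequality and deduce the analogues of \eqref{cl2} and \eqref{cl3}. We begin with two standard lemmas. The first is a case of Klein's inequality.

\begin{lemma}\label{klein}
Let $1=b_0\le b_1\le\cdots$ belong to $L_1(\M)$. Then
$$\sum_{k=1}^n\tau\big(b_k^{-\gamma}(b_k-b_{k-1})\big)\le
\begin{cases}\tau(1-b_n^{1-\gamma})/(\gamma-1),&\gamma>1,\\ \tau(\log b_n),&\gamma=1.\end{cases}$$
\end{lemma}

\begin{proof}
The function $\varphi(t)=\int_1^tu^{-\gamma}du$ is concave, so $\varphi'(t)(t-s)\le\varphi(t)-\varphi(s)$. Integrate against the positive measure on $[1,\infty)^2$ determined by $A\times B\mapsto\tau(\one_A(b_{k-1})\one_B(b_k))$, and sum over $k$.
\end{proof}

Let $\N=\M\,\bar\otimes\,B(\ell_2)$, with trace $\Tr=\tau\otimes{\rm tr}$ and filtration $\N_n=\M_n\,\bar\otimes\,B(\ell_2)$. We again write $\E_n$ for the conditional expectations. The matrix units are $E_{jk}$ $(j,k\ge0)$, and $\M$ is identified with the corner $\M\otimes E_{00}$. We use Cuculescu's inequality \cite[Proposition 5]{C}, which holds for semifinite traces as well (see \cite{PR}): for positive $y\in L_1(\N)$ and $\lambda>0$ there is a projection $P$ with $\Tr(P^\perp)\le\Tr(y)/\lambda$ and $P\E_n(y)P\le\lambda$ for all $n$.

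\begin{lemma}\label{std}
Let $\lambda,\epsilon>0$.
\begin{itemize}
\item[(i)] Let $(Y_n)$ be an $L_2$-bounded martingale in $\N$, not necessarily self-adjoint, with $Y_0=0$. There is a projection $P$ with $\Tr(P^\perp)\le\lambda^{-2}\sup_n\|Y_n\|_2^2$ and $\|Y_nP\|\le\lambda$ for all $n$. There is also a projection $P$ with $\Tr(P^\perp)\le\epsilon$ such that $(Y_nP)$ is a norm convergent sequence in $\N$.
\item[(ii)] Let $\omega_n$ be self-adjoint with $\sum_n\|\omega_n\|_1<\infty$. There is a projection $P$ with $\Tr(P^\perp)\le\epsilon$ such that $\sum_nP\omega_nP$ is a norm convergent series in $\N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $Y$ be the $L_2$-limit. The first assertion follows from $Y_n^*Y_n\le\E_n(Y^*Y)$ and Cuculescu's inequality. For the second, choose $0=n_0<n_1<\cdots$ with $\sum_i4^i\|Y-Y_{n_i}\|_2^2<\infty$. Apply the first assertion to $(Y_n-Y_{n_i})_{n\ge n_i}$ at level $2^{-i}t$, and take the meet of the resulting projections, with $t$ large.

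(ii) Choose $0<c_n\uparrow\infty$ with $y=\sum_nc_n|\omega_n|\in L_1(\N)$. Then $\pm\sum_{k=m}^n\omega_k\le y/c_m$, and $P=\one_{[0,t]}(y)$ works for large $t$.
\end{proof}

By a \emph{weight sequence} we mean a predictable sequence $1=a_0\le a_1\le\cdots$ of measurable operators. We attach to it
\begin{gather*}
J_n=1\otimes E_{00}+\sum_{k=1}^n(a_k-a_{k-1})^{1/2}\otimes E_{k0},\qquad V_n=J_na_n^{-1/2},\qquad K_n=J_na_n^{-1},\\
Q_n=\sum_{k=0}^n1\otimes E_{kk},\qquad \Pi_n=V_nV_n^*+Q_n^\perp .
\end{gather*}
For $n\le m$ we have $J_n^*J_m=a_n$, and hence
\begin{equation}\label{KJ}
K_n^*J_m=1\otimes E_{00}\qquad(n\le m).
\end{equation}
Also $V_n^*V_n=1\otimes E_{00}$. Thus $K_n=V_na_n^{-1/2}$ is a contraction and $\Pi_n$ is a projection. For $n\ge1$, the operators $V_n,K_n,\Pi_n$ belong to $\N_{n-1}$.

\begin{lemma}\label{dil}
We have $1=\Pi_0\ge\Pi_1\ge\cdots$. Let $e\in\M$ be a projection with $ea_ne\le L$ for all $n$.
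\begin{itemize}
\item[(i)] There is $G=Ge\in\N$ such that $\|G\|^2\le L$, $K_n^*G=e$ and $\Pi_nG=G$ for all $n$.
\item[(ii)] For a projection $P\in\N$, let $e_P$ be the largest subprojection of $e$ with $PGe_P=Ge_P$. If $P\le\Pi_n$, then $\tau(e-e_P)\le\Tr(\Pi_n-P)$. In particular, $\tau(e-e_P)\le\Tr(P^\perp)$ for every $P$.
\end{itemize}
\end{lemma}

\begin{proof}
For $m\ge n$, \eqref{KJ} gives $V_nV_n^*J_m=J_nK_n^*J_m=J_n=Q_nJ_m$, so $\Pi_nJ_m=J_m$. Thus $\Pi_nV_{n+1}=V_{n+1}$. Since also $Q_{n+1}^\perp\le\Pi_n$, we get $\Pi_{n+1}\le\Pi_n$.

(i) We have $\|J_ne\|^2=\|ea_ne\|\le L$. The columns $J_ne$ are therefore the truncations $Q_nG$ of one column $G$ with $\|G\|^2\le L$. Then $K_n^*G=K_n^*J_ne=e$ and $\Pi_nG=J_ne+Q_n^\perp G=G$.

(ii) The projection $e-e_P$ is the right support of $P^\perp G=(\Pi_n-P)G$. It is equivalent to the left support, which lies under $\Pi_n-P$.
\end{proof}

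The quantity $H$ in the next result is an operator version of the weighted sum of variances in the H\'ajek--R\'enyi inequality \cite{HR, TMS}.

\begin{theorem}[Noncommutative weighted Kolmogorov inequality]\label{weighted}
Let $(s_n)$ be a martingale with $x_n\in L_2(\M)$, and let $(a_n)$ be a weight sequence such that
$$H=\sum_{n\ge1}\|a_n^{-1/2}x_na_n^{-1/2}\|_2^2<\infty .$$
If $e$ is a projection with $ea_ne\le L$ for all $n$, then for every $\lambda>0$ there is a projection $e'\le e$ such that
$$\tau(e-e')\le\frac{L^2H}{\lambda^2},\qquad\|es_ne'\|\le\lambda\quad(n\ge1).$$
Moreover, $(s_n)$ converges on $f=\Fin(a_n)$, and $\|a_n^{-1/2}s_na_n^{-1/2}f^\perp\|_2\to0$.
\end{theorem}

\begin{proof}
Put $T_n=\sum_{k=1}^nK_kx_kK_k^*$. Since $K_k\in\N_{k-1}$, this is a martingale, and $\sup_n\|T_n\|_2^2=H$. By Lemma \ref{dil}, $es_ne=G^*T_nG$. Hence, for every projection $P\in\N$,
$$es_ne_P=G^*(T_nP)Ge_P .$$
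Lemma \ref{std}(i) at level $\lambda/L$ gives the inequality. Its second assertion gives convergence on $e$, and Lemma \ref{fin}(i) then gives convergence on $f$.

For $m\le n$, \eqref{KJ} shows that $a_n^{-1/2}(s_n-s_m)a_n^{-1/2}=V_n^*(T_n-T_m)V_n$. Therefore
$$\|a_n^{-1/2}s_na_n^{-1/2}f^\perp\|_2\le\|T_n-T_m\|_2+\|s_ma_n^{-1/2}f^\perp\|_2 .$$
The first term is small for large $m$, uniformly in $n$. For fixed $m$, the second tends to $\|s_mv^{1/2}f^\perp\|_2=0$, where $v=\lim_na_n^{-1}$ as in Lemma \ref{fin}(iii).
\end{proof}

If $x\in L_2(\M)$ is self-adjoint and $a\ge1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\|a^{-1/2}xa^{-1/2}\|_2^2=\tau(a^{-1}xa^{-1}x)\le\tau(a^{-2}x^2).
\end{equation}
The exponent $2$ on the right is what is gained by weighting on both sides: it makes the sum in Lemma \ref{klein} finite however fast the weights grow. Part (i) of the next theorem is an inequality of Lenglart type \cite{LEN}.

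\begin{theorem}[Noncommutative conditional Kolmogorov theorem]\label{kol}
Let $(s_n)$ be a self-adjoint martingale with $x_n\in L_2(\M)$.
\begin{itemize}
\item[(i)] For every $\lambda>0$ there is a projection $q$ such that
$$\tau(q^\perp)\le6\sup_n\tau\Big(\frac{\sigma_n^2}{\lambda^2+\sigma_n^2}\Big),\qquad\|qs_nq\|\le\lambda\quad(n\ge1).$$
\item[(ii)] $(s_n)$ converges on $\Fin(\sigma_n^2)$.
\item[(iii)] If $\sup_n\tau(\log(1+\sigma_n^2))<\infty$, then $(s_n)$ converges almost uniformly.
\end{itemize}
\end{theorem}

\begin{proof}
Let $a_n=1+\lambda^{-2}\sigma_n^2$, $v=\lim_na_n^{-1}$ and $\kappa=\tau(1-v)$. Thus $\kappa$ is the supremum in (i). By \eqref{cs}, predictability and Lemma \ref{klein},
$$H\le\sum_n\tau\big(a_n^{-2}\E_{n-1}(x_n^2)\big)=\lambda^2\sum_n\tau\big(a_n^{-2}(a_n-a_{n-1})\big)\le\lambda^2\kappa .$$
Theorem \ref{weighted} now gives (ii). For (i), apply it with $e=\one_{[1/2,1]}(v)$ and $L=2$, and put $q=e'$. Then $\tau(q^\perp)\le2\kappa+4\kappa$.

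For (iii) we use a one-sided factorization, as in \cite{CRX, HJP}. Take $\lambda=1$ and $C=\sup_n\tau(\log a_n)$. For every $\delta>0$ we have
$$\tau(-\log(\delta+v))=\lim_n\tau(-\log(\delta+a_n^{-1}))\le C .$$
So $v$ is injective, and $\Fin(a_n)=1$ by Lemma \ref{fin}(iii). The martingale $Y_n=\sum_{k=1}^nx_kK_k^*$ satisfies
$$\|Y_n\|_2^2=\sum_{k=1}^n\tau\big(a_k^{-1}(a_k-a_{k-1})\big)\le C .$$
For $e$ and $G$ as in Lemma \ref{dil} we have $s_ne=Y_nG$, and hence $s_ne_P=(Y_nP)Ge_P$. Lemmas \ref{std}(i) and \ref{fin}(i) finish the proof.
\end{proof}

\begin{theorem}[Noncommutative L\'evy--Borel--Cantelli lemma]\label{levy}
Let $(u_n)_{n\ge1}$ be adapted with $0\le u_n\le1$. Put $U_n=\sum_{k=1}^nu_k$ and $\widetilde U_n=\sum_{k=1}^n\E_{k-1}(u_k)$. Then
$$\Fin(U_n)=\Fin(\widetilde U_n).$$
If $f$ denotes this projection, then
$$(1+\widetilde U_n)^{-1/2}(1+U_n)(1+\widetilde U_n)^{-1/2}f^\perp\longrightarrow f^\perp\quad\text{in }L_2(\M).$$
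\end{theorem}

\begin{proof}
Let $x_n=u_n-\E_{n-1}(u_n)$, so that $s_n=U_n-\widetilde U_n$.

First take $a_n=1+\widetilde U_n$. Since $\E_{n-1}(x_n^2)\le\E_{n-1}(u_n^2)\le a_n-a_{n-1}$, we get $H\le1$ from \eqref{cs} and Lemma \ref{klein}. By Theorem \ref{weighted}, $(s_n)$ converges on $\Fin(\widetilde U_n)$. This projection therefore has subprojections $e$, of trace arbitrarily close to its own, for which both $(es_ne)$ and $(e\widetilde U_ne)$ are bounded. Hence $\Fin(\widetilde U_n)\le\Fin(U_n)$. The last assertion of Theorem \ref{weighted} gives the stated limit.

Next take $a_n=1+U_{n-1}$ for $n\ge1$. Then $a_{n+1}=a_n+u_n\le2a_n$, so $a_n^{-1}\le2a_{n+1}^{-1}$. Since ${\rm id}-\E_{n-1}$ is a contraction of $L_2(\M)$,
\begin{align*}
\|a_n^{-1/2}x_na_n^{-1/2}\|_2^2&\le\tau(a_n^{-1}u_na_n^{-1}u_n)\le4\tau(a_{n+1}^{-1}u_na_{n+1}^{-1}u_n)\\
&\le4\tau\big(a_{n+1}^{-2}(a_{n+1}-a_n)\big)\qquad(\text{by \eqref{cs} and }u_n^2\le u_n).
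\end{align*}
Thus $H\le4$, and $(s_n)$ converges on $\Fin(U_n)$. As before, $\Fin(U_n)\le\Fin(\widetilde U_n)$.
\end{proof}

\section{Noncommutative Doob theorem}

In Doob's theorem no increasing process is given, and we have to construct one. The first lemma uses a determinant potential familiar from stochastic regression \cite{LW}. A similar rule for selecting vectors in finite dimensions appears in \cite{WY}.

\begin{lemma}\label{cover}
Let $(f_n)_{n\ge1}$ be adapted projections and let $j\ge0$. There are adapted projections $g_n\le f_n$ such that
$$f_n\le2^{-j}+\sum_{k=1}^ng_k\quad(n\ge1),\qquad\sum_{k\ge1}\tau(g_k)\le2j+4 .$$
\end{lemma}

\begin{proof}
Put $Z_0=2^{-j}$ and, inductively,
$$g_n=\one_{(1,\infty)}(f_nZ_{n-1}^{-1}f_n),\qquad Z_n=Z_{n-1}+g_n .$$
We have $\|(f_n-g_n)Z_{n-1}^{-1}(f_n-g_n)\|\le1$, which is equivalent to $f_n-g_n\le Z_{n-1}$. Hence $f_n\le Z_n$. The Fuglede--Kadison determinant $\exp\tau(\log|\cdot|)$ is multiplicative on invertible operators \cite{FUK}, so
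\begin{align*}
\tau(\log Z_n)-\tau(\log Z_{n-1})&=\tau\big(\log(1+Z_{n-1}^{-1/2}g_nZ_{n-1}^{-1/2})\big)\\
&=\tau\big(\log(1+g_nZ_{n-1}^{-1}g_n)\big)\ge\tau(g_n)\log2 .
\end{align*}
Let $m=\sum_{k\le n}\tau(g_k)$. Summing and using Jensen's inequality, we obtain $2^m\le\tau(2^jZ_n)=1+2^jm$. If $m\ge4$, then $m\le2^{m/2}$, so $2^m\le2^{j+1+m/2}$ and $m\le2j+2$.
\end{proof}

\begin{lemma}[Running maximum]\label{max}
Let $(y_n)_{n\ge0}$ be adapted and positive with $y_0=0$, and let $0<\theta<1$. There are a constant $C_\theta$ depending only on $\theta$ and an adapted sequence $1\le R_0\le R_1\le\cdots$ such that
$$y_n^\theta\le R_n\le C_\theta\Big(1+\sum_{k=1}^ny_k^\theta\Big),$$
and such that $\sup_n\tau(eR_ne)\le C_\theta$ for every projection $e$ with $\sup_n\|ey_ne\|\le1$.
\end{lemma}

\begin{proof}
For each integer $j\ge0$, apply Lemma \ref{cover} to $f_{n,j}=\one_{(2^j,\infty)}(y_n)$, obtaining projections $g_{n,j}$. Put
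$$R_n=1+\sum_{j\ge0}2^{j\theta}\Big(2^{-j}+\sum_{k=1}^ng_{k,j}\Big).$$
The series converges in measure, because $g_{k,j}\le f_{k,j}$ and $f_{k,j}\downarrow0$ as $j\to\infty$. By functional calculus,
$$y_n^\theta-1\le\sum_{j\ge0}2^{j\theta}f_{n,j}\le(1-2^{-\theta})^{-1}y_n^\theta .$$
This gives both bounds on $R_n$. If $ey_ke\le1$, then $\|f_{k,j}ef_{k,j}\|=\|ef_{k,j}e\|\le2^{-j}$, and so $\tau(eg_{k,j})\le2^{-j}\tau(g_{k,j})$. Therefore
\[
\tau(eR_ne)\le1+\sum_{j\ge0}2^{-j(1-\theta)}(2j+5).\qedhere
\]
\end{proof}

The next result is a weighted operator form of the Robbins--Siegmund theorem on almost supermartingales \cite{RS}. Its proof runs Cuculescu's construction inside the decreasing projections $\Pi_n$. The resulting splitting into a square summable and an absolutely summable part is in the spirit of the Gundy decomposition of \cite{PR}.

\begin{theorem}[Noncommutative Robbins--Siegmund type theorem]\label{rs}
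Let $(z_n)_{n\ge0}$ be adapted and $(h_n)_{n\ge1}$ predictable, both consisting of positive elements of $L_1(\M)$, and let $(a_n)$ be a weight sequence. Suppose that, for some $B>0$,
$$\E_{n-1}(z_n)\le z_{n-1}+h_n\quad(n\ge1),\qquad\tau(z_0)+\sum_{n\ge1}\tau(a_n^{-1}h_n)\le B .$$
Then $(z_n)$ converges on $\Fin(a_n)$. Moreover, if $e$ is a projection with $ea_ne\le L$ for all $n$, then for every $\epsilon>0$ there is a projection $e'\le e$ with $\tau(e-e')\le\epsilon$ such that $e'(z_n-z_{n-1})e'=\alpha_n+\beta_n$ for $n\ge1$, where
\begin{equation}\label{ab}
\sum_n\|\alpha_n\|_2^2\le\frac{6L^2B^2}{\epsilon},\qquad\sum_n\|\beta_n\|_1\le3LB .
\end{equation}
\end{theorem}

\begin{proof}
Put $z_{-1}=0$ and
$$T_n=\sum_{k=0}^nK_k(z_k-z_{k-1})K_k^*,\qquad\widehat h_n=K_nh_nK_n^* .$$
Then $\E_{n-1}(T_n)\le T_{n-1}+\widehat h_n$ and $\Tr(\widehat h_n)=\tau(a_n^{-1}h_n)$. The operator $T_n$ need not be positive. However, $T_n=Q_nT_nQ_n$ and $\Pi_nQ_n=K_nJ_n^*$, so \eqref{KJ} gives
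\begin{equation}\label{pos}
\Pi_nT_n\Pi_n=K_nJ_n^*T_nJ_nK_n^*=K_nz_nK_n^*\ge0 .
\end{equation}
Let $\mu=B/\epsilon$. Starting from $r_0=1$, define decreasing projections in $\N$ by
$$q_n=r_n-\one_{(\mu,\infty)}(r_nT_nr_n),\qquad r_{n+1}=q_n\wedge\Pi_{n+1}.$$
Both $q_n$ and $r_{n+1}$ belong to $\N_n$. Put $t_n=q_nT_nq_n$ and $u_n=r_nT_nr_n-t_n$. By \eqref{pos},
$$0\le t_n\le\mu,\qquad u_n\ge\mu(r_n-q_n).$$
For $n\ge1$ we have $r_nT_{n-1}r_n=r_nt_{n-1}r_n$, and therefore
\begin{equation}\label{rec}
\E_{n-1}(t_n+u_n)=r_nt_{n-1}r_n+r_n\widehat h_nr_n-\nu_n\quad\text{with }\nu_n\ge0 .
\end{equation}
Let $\ell_n=\Tr(r_n^\perp t_{n-1})\ge0$. Take traces in \eqref{rec} and sum, noting that $\Tr(t_0+u_0)=\tau(z_0)$. For every $N$ we get
\begin{equation}\label{budget}
\Tr(t_N)+\sum_{n=0}^N\Tr(u_n)+\sum_{n=1}^N\big(\Tr(\nu_n)+\ell_n\big)\le B .
\end{equation}

For $n\ge1$ set
$$m_n=t_n-\E_{n-1}(t_n),\qquad\rho_n=\E_{n-1}(t_n)-r_nt_{n-1}r_n,\qquad\omega_n=\rho_n+u_n .$$
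Then
\begin{equation}\label{split}
r_n(T_n-T_{n-1})r_n=m_n+\omega_n .
\end{equation}
By \eqref{rec}, $\rho_n=r_n\widehat h_nr_n-\nu_n-\E_{n-1}(u_n)$. So \eqref{budget} gives $\sum_n\|\rho_n\|_1\le2B$ and $\sum_n\|\omega_n\|_1\le3B$. Furthermore,
\begin{align*}
\|\E_{n-1}(t_n)\|_2^2&\ge\|r_nt_{n-1}r_n\|_2^2-2\mu\|\rho_n\|_1\\
&\ge\|t_{n-1}\|_2^2-2\Tr(r_n^\perp t_{n-1}^2)-2\mu\|\rho_n\|_1\\
&\ge\|t_{n-1}\|_2^2-2\mu\ell_n-2\mu\|\rho_n\|_1 .
\end{align*}
Since $\|m_n\|_2^2=\|t_n\|_2^2-\|\E_{n-1}(t_n)\|_2^2$, telescoping yields
\begin{equation}\label{msum}
\sum_{n=1}^N\|m_n\|_2^2\le\mu\Tr(t_N)+2\mu\sum_{n=1}^N\ell_n+4\mu B\le6\mu B .
\end{equation}

We next estimate the size of $q_n$ relative to $\Pi_n$. By Kaplansky's formula, $\Pi_n-r_n$ is equivalent to $(\Pi_n\vee q_{n-1})-q_{n-1}\le\Pi_{n-1}-q_{n-1}$. By induction and \eqref{budget},
$$\Tr(\Pi_n-q_n)\le\sum_{k=0}^n\Tr(r_k-q_k)\le B/\mu=\epsilon .$$
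Let $G$ be as in Lemma \ref{dil}. The projections $e_{q_n}$ decrease, so their meet $e'$ satisfies $\tau(e-e')\le\epsilon$. The column $D=Ge'$ satisfies $q_nD=r_nD=D$ for all $n$. Using $K_n^*G=e$ and \eqref{split}, we find that $e'z_0e'=D^*t_0D$ is bounded and
$$e'(z_n-z_{n-1})e'=D^*(T_n-T_{n-1})D=D^*m_nD+D^*\omega_nD .$$
As $\|D\|^2\le L$, this proves \eqref{ab}.

Finally, by \eqref{msum} and Lemma \ref{std}, there is a projection $P$ with $\Tr(P^\perp)\le\epsilon$ such that $\sum_nP(m_n+\omega_n)P$ converges in norm. For $e''=e'\wedge e_P$ we have $\tau(e-e'')\le2\epsilon$ and $De''=PDe''$, so $(e''z_ne'')$ converges in norm. Thus $(z_n)$ converges on $e$, and hence on $\Fin(a_n)$ by Lemma \ref{fin}(i).
\end{proof}

We can now prove the main result.

\begin{theorem}[Noncommutative Doob local convergence theorem]\label{doob}
Let $(s_n)$ be a submartingale, and suppose that there is a positive $w\in L_1(\M)$ with $x_n\le w$ for all $n$. Then $(s_n)$ converges on $\Fin((s_n^+)^p)$ for every $p>1$. In particular, it converges on every projection $e$ such that $\sup_n\|s_n^+e\|<\infty$.
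\end{theorem}

\begin{proof}
By Lemma \ref{fin}(i) and scaling, it suffices to prove convergence on a projection $e$ with $e(s_n^+)^pe\le1$ for all $n$. Let $\gamma=(1+p)/2$, and apply Lemma \ref{max} with $y_n=(s_n^+)^p$ and $\theta=\gamma/p$. Put
$$a_0=1,\qquad a_n=R_{n-1}\quad(n\ge1),\qquad b_n=a_n^{1/\gamma}.$$
Then $(a_n)$ is a weight sequence with $\tau(ea_ne)\le C_\theta$, so $e\le\Fin(a_n)$ by Lemma \ref{fin}(ii). The upper bound in Lemma \ref{max} shows that $a_n\in L_{1/\gamma}(\M)$, that is, $b_n\in L_1(\M)$. Since $t\mapsto t^{1/\gamma}$ is operator monotone, $(b_n)$ is increasing and $s_{n-1}\le s_{n-1}^+\le b_n$. Also $x_n=\E_n(x_n)\le\E_n(w)$. Hence
$$z_n=b_n+\E_n(w)-s_n\ge0 .$$
With $h_n=b_n-b_{n-1}$ we have $\E_{n-1}(z_n)\le z_{n-1}+h_n$, and Lemma \ref{klein} gives
\begin{equation}\label{hsum}
\sum_n\tau(a_n^{-1}h_n)=\sum_n\tau\big(b_n^{-\gamma}(b_n-b_{n-1})\big)\le\frac1{\gamma-1}.
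\end{equation}
Theorem \ref{rs}, with these $a_n$ and $h_n$, applies to each of the positive sequences $(z_n)$, $(b_n)$ and $(\E_n(w))$. All three converge on $e$, and therefore so does $s_n=b_n+\E_n(w)-z_n$. The last assertion is the case $p=2$.
\end{proof}

The same proof gives a quantitative statement. For $p=2$, its hypothesis on $e$ holds whenever $\|s_ne\|\le\lambda$ for all $n$.

\begin{theorem}[Noncommutative converse Kolmogorov inequality]\label{conv}
Let $(s_n)$ be a submartingale with $\|x_n\|\le c$ for all $n$. Let $p>1$, $\lambda>0$, and let $e$ be a projection with $e(s_n^+)^pe\le\lambda^p$ for all $n$. For every $0<\epsilon\le1$ there is a projection $e'\le e$ such that
$$\tau(e-e')\le\epsilon,\qquad\sum_{n\ge1}\|e'x_ne'\|_2^2\le C(p)\,\frac{(\lambda+c)^2}{\epsilon^3},$$
where $C(p)$ depends only on $p$.
\end{theorem}

\begin{proof}
We may assume that $\lambda+c=1$. Use the objects of the previous proof with $w=1$. By \eqref{hsum} we can take $B=2+1/(\gamma-1)$. Lemma \ref{fin}(ii) gives $e_1\le e$ with $\tau(e-e_1)\le\epsilon/2$ and $e_1a_ne_1\le L=2C_\theta/\epsilon$. Apply Theorem \ref{rs} to $e_1$ and $\epsilon/2$, obtaining $e'$. Then $d_n=e'x_ne'$ equals $e'h_ne'-\alpha_n-\beta_n$. Pairing this identity with $d_n$ and using $\|d_n\|\le1$, we get
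$$\|d_n\|_2^2\le\|d_n\|_2\|\alpha_n\|_2+\|\beta_n\|_1+\tau(eh_n).$$
Hence $\|d_n\|_2^2\le\|\alpha_n\|_2^2+2\|\beta_n\|_1+2\tau(eh_n)$. Now use \eqref{ab} and $\sum_n\tau(eh_n)\le\sup_n\tau(ea_ne)\le C_\theta$.
\end{proof}

\begin{remark}
One cannot take $e'=e$, even in the commutative case. For a simple random walk of $N$ steps and $e=\{\max_ns_n\le0\}$, the sum $\sum_n\|ex_ne\|_2^2=N\tau(e)$ has order $\sqrt N$.
\end{remark}

The commutative case of Theorem \ref{doob} is precisely \eqref{cl1}.

\begin{corollary}[Doob]
If $S_n=X_1+\cdots+X_n$ is a real submartingale and $\mathbb E(\sup_nX_n^+)<\infty$, then $(S_n)$ converges almost surely on $\{\sup_nS_n<\infty\}$.
\end{corollary}

\begin{proof}
In $L_\infty(\Omega)$, the projection $\Fin((S_n^+)^2)$ is the indicator of this event. Convergence on it means uniform convergence on subsets of almost the same probability.
\end{proof}

\section{Sharpness of the convergence theorems}

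Let $\mathcal R$ be the hyperfinite ${\rm II}_1$ factor and let $\Omega=\{-1,1\}^{\mathbb N}$ carry the uniform product measure. In this section $\M=L_\infty(\Omega)\,\bar\otimes\,\mathcal R$, and $\M_n$ is generated by $\mathcal R$ and the first $n$ coordinates. Events are identified with central projections.

By a \emph{coin martingale} we mean $S_k=\sum_{i\le k}\varepsilon_ib_i$, where the $\varepsilon_i$ are independent symmetric signs and $b_i$ is a self-adjoint $\mathcal R$-valued function of $\varepsilon_1,\ldots,\varepsilon_{i-1}$. We call its $i$th step a \emph{toss with coefficient} $b_i$. A coin martingale can be slowed down so that its increments become bounded.

\begin{lemma}\label{slow}
Every coin martingale can be realized on $\Omega$ together with a martingale $(s_n)$ satisfying $\|x_n\|\le1$ and finite random times $0=t_0<t_1<\cdots$, in such a way that $s_{t_k}=S_k$ and
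$$s_n\in\{S_{k-1}+rb_k:-1\le r\le1\}\quad(t_{k-1}\le n\le t_k),\qquad\sigma_{t_k}^2=\sum_{i\le k}\vartheta_ib_i^2 .$$
The positive random variables $\vartheta_i$ are independent of each other and of $(\varepsilon_i)$, with $\mathbb E\vartheta_i=1$ and $\mathbb P(\vartheta_i>1/2)\ge1/2$.
\end{lemma}

\begin{proof}
Choose positive integers $L_k\ge\max\|b_k\|$. At time $t_{k-1}$, start a simple random walk with steps $\pm1/L_k$, driven by the coordinates of $\Omega$. Let $t_k$ be the time at which it first reaches $\pm1$, and let $\varepsilon_k$ be the value reached. In between, put $s_n=S_{k-1}+rb_k$, where $r$ is the position of the walk. Then $\vartheta_k=(t_k-t_{k-1})/L_k^2$ has mean $1$. The independence follows from symmetry and the strong Markov property. Kolmogorov's classical inequality gives $\mathbb P(\vartheta_k\le1/2)\le1/2$.
\end{proof}

\begin{theorem}\label{sharp}
Let $\Phi:[0,\infty)\to[0,\infty)$ be increasing, with $\Phi(t)=o(\log t)$ as $t\to\infty$. Each of the following holds for some self-adjoint martingale with $\|x_n\|\le1$ for all $n$.
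\begin{itemize}
\item[(i)] $\Fin(|s_n|)=1$, but $(s_n)$ converges on no nonzero projection.
\item[(ii)] $\Fin(s_n^2)=\Fin(\sigma_n^2)=1$, but $(s_ng)$ converges in norm for no nonzero projection $g$.
\item[(iii)] $\Fin(\sigma_n^2)=1$ and $\sup_n\tau(\Phi(\sigma_n^2))<\infty$, but $\Fin(s_n^2)=0$.
\item[(iv)] $(s_n)$ converges almost uniformly, but $\Fin(\sigma_n^2)=0$.
\end{itemize}
\end{theorem}

Part (i) rules out $p=1$ in Theorem \ref{doob}. Part (ii) rules out one-sided conclusions in Theorems \ref{doob} and \ref{kol}(ii). Part (iii) shows that the logarithm in Theorem \ref{kol}(iii) is optimal. By (iv), the converse of \eqref{cl2} for bounded increments fails for the uncompressed variance, in contrast with Theorem \ref{conv}.

\begin{proof}
Each example is obtained from Lemma \ref{slow} and a coin martingale made of stages $m=1,2,\ldots$, run one after another. Stage $m$ takes values in a unital copy of $M_N(\mathbb C)$ in $\mathcal R$, where $N=N_m\ge2^{m+1}$. Let $\eta_0,\ldots,\eta_{N-1}$ be the standard basis of $\mathbb C^N$ and $P_j=\eta_j\eta_j^*$. We write $\Lambda_m=\sum\vartheta_ib_i^2$, summed over the tosses of stage $m$.

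We shall attach to stage $m$ a projection $e_m$ with $\tau(e_m^\perp)\le2/N_m$, which is a function of the signs of that stage. Call a projection $e$ \emph{regular} if $e\le e_m$ for all large $m$ and, for some constants $n_m$, it lies under the event that every stage $m$ ends by time $n_m$. There are regular projections of trace arbitrarily close to $1$. On such a projection, any finite number of stages contributes a bounded amount, because $\|s_n\|\le n$. Stage $m$ begins no earlier than time $m-1$. Since events are central, norm bounds that hold at all deterministic times from $m-1$ onward also hold at the random times of stage $m$.

\medskip
\emph{Proof of} (i). Within a stage the process has the form $Wuu^*+\Gamma$, where $W\in\mathbb R$, $u\in\mathbb C^N$ and $\Gamma$ is a diagonal projection. We begin with a toss with coefficient $P_0$, after which $W=\pm1$, $u=\eta_0$ and $\Gamma=0$.

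A \emph{move} $(j,\chi)$, with $\chi=\pm1$, has two steps. First toss with coefficient $3Wuu^*$, which replaces $W$ by $4W$ or $-2W$. Do this at least once, and until $W$ has the sign of $-\chi$. Then put $\alpha=|W|^{-1/2}$ and toss with coefficient $b=W\alpha(u\eta_j^*+\eta_ju^*)$. For real $r$,
\begin{equation}\label{move}
Wuu^*+rb=W(u+r\alpha\eta_j)(u+r\alpha\eta_j)^*+r^2\chi P_j .
\end{equation}
So this toss replaces $u$ by $u\pm\alpha\eta_j$ and $\Gamma$ by $\Gamma+\chi P_j$.

Perform the moves $(j,1)$ for $1\le j<N$, and then the moves $(j,-1)$ for $1\le j<N$. Finally, toss with coefficient $Wuu^*$ until $W=0$. The stage ends almost surely, and with value $0$. Let $e_m$ be the projection onto the orthogonal complement of the final vector $u$.

Between successive changes of $u$, the modulus of $W$ at least doubles. Hence, whenever $W\ne0$, the current pair $(W,u)$ satisfies
$$|e_mu|\le|W|^{-1/2}\sum_{i\ge0}2^{-i/2}\le4|W|^{-1/2}.$$
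By this bound, Lemma \ref{slow} and \eqref{move}, throughout stage $m$ we can write $s_n=D+\Gamma'$, with $D,\Gamma'$ self-adjoint, $D$ of rank at most one, $\|e_m|D|e_m\|\le64$ and $\|\Gamma'\|\le2$. Now $s_n^2\le2D^2+8\le2(|D|+2)^2$. Taking square roots gives $\|e_m|s_n|e_m\|\le100$ during stage $m$. Thus $\sup_n\|e|s_n|e\|<\infty$ for regular $e$, and $\Fin(|s_n|)=1$.

After the first $N-1$ moves, the process equals $Wuu^*+1-P_0$. This acts as the identity on $\{\eta_0,u\}^\perp$, whose projection $f_m$ has trace at least $1-2/N_m$. If $g\ne0$, then $g\wedge f_m\ne0$ for large $m$. As the process vanishes at the end of the stage, $\sup_{n,n'\ge m-1}\|g(s_n-s_{n'})g\|\ge1$ for all large $m$. This proves (i).

\medskip
\emph{A stage for} (ii)--(iv). Let $\delta=2^{-m}$, and let $\xi_1,\ldots,\xi_J$ be deterministic vectors orthogonal to $\eta_0$, with $|\xi_k|\le\delta$ and sum $0$. Numbering the signs of the stage from $1$, put
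$$W_k=\sum_{i\le k}4^i\varepsilon_i,\qquad v_k=\sum_{i\le k}4^{-i}\varepsilon_i\xi_i,\qquad\pi_k=\sum_{i\le k}\xi_i,\qquad\zeta_k=W_kv_k-\pi_k .$$
Then $\zeta_k-\zeta_{k-1}=\varepsilon_k\psi_k$, where $\psi_k=4^kv_{k-1}+4^{-k}W_{k-1}\xi_k$. The stage is the coin martingale $X_k=\zeta_k\eta_0^*+\eta_0\zeta_k^*$. Its coefficients satisfy
$$b_k=\psi_k\eta_0^*+\eta_0\psi_k^*,\qquad b_k^2=\psi_k\psi_k^*+|\psi_k|^2P_0,\qquad\|b_k\|\le4^k .$$
Let $e_m$ be the projection onto $\{\eta_0,v_J\}^\perp$. We have $|W_k|\le4^{k+1}/3$ and $|e_mv_k|\le|v_J-v_k|\le4^{-k}\delta/3$. Consequently
\begin{equation}\label{track}
\|(X_k+\eta_0\pi_k^*)e_m\|\le\delta,\qquad\|b_ke_m\|\le2\delta,\qquad\|X_Je_m\|\le\delta .
\end{equation}
Thus, on $e_m$, the martingale follows the prescribed path $-\eta_0\pi_k^*$.

\medskip
\emph{Proof of} (ii) \emph{and} (iii). Let $\rho=1$ for (ii) and $\rho=m$ for (iii). For each $1\le j<N$ in turn, let $\pi_k$ travel from $0$ to $\rho\eta_j$ and back in steps of length $\delta$. Then $J\le2\rho N/\delta$. The matrix $e_mb_k^2e_m$ has rank at most one and norm at most $4\delta^2$, and it is independent of $\vartheta_k$. So
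\begin{equation}\label{var}
\tau(e_m\Lambda_m)\le4\delta^2J/N\le8m2^{-m}.
\end{equation}
Each $\Lambda_m$ is integrable, so $\sup_n\tau(e\sigma_n^2)<\infty$ for regular $e$. By Lemma \ref{fin}(ii), $\Fin(\sigma_n^2)=1$.

Suppose that a projection $g$ satisfies $\|X_kg\|\le\kappa$ throughout stage $m$, and put $g'=g\wedge e_m$. At the times when $\pi_k=\rho\eta_j$, \eqref{track} gives $\|P_jg'\|\le(\kappa+\delta)/\rho$. Also $P_0g'=0$. Since $\tau(g')=\sum_j\tau(P_jg'P_j)$, we obtain
\begin{equation}\label{small}
\tau(g)\le\frac2{N_m}+\Big(\frac{\kappa+2^{-m}}{\rho}\Big)^2 .
\end{equation}

In case (ii), \eqref{track} shows that $(s_ne)$ is bounded for regular $e$, so $\Fin(s_n^2)=1$. If $(s_ng)$ converges in norm, we may let $\kappa\to0$ as $m\to\infty$ in \eqref{small}, and so $g=0$. In case (iii), if $\sup_n\|s_ng\|\le\lambda$, then \eqref{small} with $\kappa=2\lambda$ gives $g=0$. Thus $\Fin(s_n^2)=0$.

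It remains to choose the $N_m$ in (iii). For each $i\ge1$ we have $\Phi(t)\le C_i+i^{-1}\log(1+t)$ for some constant $C_i$. Passing to the infimum of these majorants and subtracting a constant, we may assume that $\Phi$ is continuous and concave with $\Phi(0)=0$. Then $\tau(\Phi(\cdot))$ is monotone and subadditive on positive operators \cite[Sections 2 and 4]{FK}. We have
$$\sigma_n^2\le\sum_{m\le n}\Lambda_m\le Y+\sum_{m\le n}Y_m,\qquad Y=2\sum_{m\ge1}e_m\Lambda_me_m,\quad Y_m=2e_m^\perp\Lambda_me_m^\perp .$$
By \eqref{var}, $Y$ is integrable, so $\tau(\Phi(Y))<\infty$. The support of $Y_m$ has trace at most $2/N$, and $\tau(Y_m)\le4\cdot16^J$. Jensen's inequality gives
$$\tau(\Phi(Y_m))\le\frac2N\,\Phi(2N\,16^J),\qquad J\le m2^{m+1}N .$$
For fixed $m$, the bound tends to $0$ as $N\to\infty$, because $\Phi(t)=o(\log t)$. Choose $N_m$ so that it is at most $2^{-m}$.

\medskip
\emph{Proof of} (iv). For each $1\le j<N$, let $(\xi_k)$ run $\ell$ times through the block $\delta\eta_j,\,0,\,-\delta\eta_j,\,0$. Then $|\pi_k|\le\delta$, and \eqref{track} gives $\|(X_{k-1}+rb_k)e_m\|\le4\cdot2^{-m}$ for $|r|\le1$. Hence $(s_ne)$ is a Cauchy sequence in norm for regular $e$, and $(s_n)$ converges almost uniformly.

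If $\xi_k=\pm\delta\eta_j$, then $\xi_{k+1}=0$, and so
$$\psi_{k+1}-4\psi_k=(4\varepsilon_k-4^{1-k}W_{k-1})\,\xi_k .$$
The scalar on the right has modulus at least $8/3$. By the Cauchy--Schwarz inequality,
$$\delta^2P_j\le3(\psi_k\psi_k^*+\psi_{k+1}\psi_{k+1}^*)\le3(b_k^2+b_{k+1}^2).$$
For each $j$ there are $2\ell$ disjoint pairs $(k,k+1)$ of this kind. Independently, and with probability at least $1/4$, each has $\vartheta_k,\vartheta_{k+1}>1/2$, and then it contributes at least $\delta^2P_j/6$ to $\Lambda_m$. We can therefore choose $\ell=\ell_m$ so that $\Lambda_m\ge m(1-P_0)$ on an event $A_m$ of probability at least $1-1/m$.

If a projection $g$ satisfies $g\sigma_n^2g\le\lambda$ for all $n$, then $g\Lambda_mg\le\lambda$. For $m>\lambda$ this forces $g\wedge(\one_{A_m}\otimes(1-P_0))=0$, so that $\tau(g)\le1/m+1/N_m$. Hence $g=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BAT} C.J.K. Batty, \textit{The strong law of large numbers for states and traces of a $W^*$-algebra}, Z. Wahrsch. Verw. Gebiete \textbf{48} (1979), 177--191.

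\bibitem{CRX} Z. Chen, N. Randrianantoanina and Q. Xu, \textit{Atomic decompositions for noncommutative martingales}, arXiv:2001.08775.

\bibitem{CLS} V. Chilin, S. Litvinov and A. Skalski, \textit{A few remarks in non-commutative ergodic theory}, J. Operator Theory \textbf{53} (2005), 331--350.

\bibitem{C} I. Cuculescu, \textit{Martingales on von Neumann algebras}, J. Multivariate Anal. \textbf{1} (1971), 17--27.

\bibitem{D} J.L. Doob, \textit{Stochastic processes}, Wiley, New York, 1953.

\bibitem{FK} T. Fack and H. Kosaki, \textit{Generalized $s$-numbers of $\tau$-measurable operators}, Pacific J. Math. \textbf{123} (1986), 269--300.

\bibitem{FUK} B. Fuglede and R.V. Kadison, \textit{Determinant theory in finite factors}, Ann. of Math. \textbf{55} (1952), 520--530.

\bibitem{HR} J. H\'ajek and A. R\'enyi, \textit{Generalization of an inequality of Kolmogorov}, Acta Math. Acad. Sci. Hungar. \textbf{6} (1955), 281--283.

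\bibitem{HJP} G. Hong, M. Junge and J. Parcet, \textit{Algebraic Davis decomposition and asymmetric Doob inequalities}, Comm. Math. Phys. \textbf{346} (2016), 995--1019.

\bibitem{HOR} G. Hong and \'E. Ricard, \textit{Failure of almost uniformly convergence for noncommutative martingales}, arXiv:2402.08560.

\bibitem{J} M. Junge, \textit{Doob's inequality for non-commutative martingales}, J. Reine Angew. Math. \textbf{549} (2002), 149--190.

\bibitem{LW} T.L. Lai and C.Z. Wei, \textit{Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems}, Ann. Statist. \textbf{10} (1982), 154--166.

\bibitem{LEN} E. Lenglart, \textit{Relation de domination entre deux processus}, Ann. Inst. H. Poincar\'e Sect. B \textbf{13} (1977), 171--179.

\bibitem{LEV} P. L\'evy, \textit{Th\'eorie de l'addition des variables al\'eatoires}, Gauthier-Villars, Paris, 1937.

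\bibitem{N} E. Nelson, \textit{Notes on non-commutative integration}, J. Funct. Anal. \textbf{15} (1974), 103--116.

\bibitem{NEV} J. Neveu, \textit{Discrete-parameter martingales}, North-Holland, Amsterdam, 1975.

\bibitem{PR} J. Parcet and N. Randrianantoanina, \textit{Gundy's decomposition for non-commutative martingales and applications}, Proc. London Math. Soc. \textbf{93} (2006), 227--252.

\bibitem{RS} H. Robbins and D. Siegmund, \textit{A convergence theorem for non negative almost supermartingales and some applications}, in: Optimizing methods in statistics, Academic Press, New York, 1971, 233--257.

\bibitem{TMS} A. Talebi, M.S. Moslehian and Gh. Sadeghi, \textit{Etemadi and Kolmogorov inequalities in noncommutative probability spaces}, arXiv:1709.08044.

\bibitem{WY} D.P. Woodruff and T. Yasuda, \textit{High-dimensional geometric streaming in polynomial space}, in: Proc. 63rd IEEE Symposium on Foundations of Computer Science, 2022.

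\end{thebibliography}
\end{document}
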